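# Alerting with Amnesty: Optimal Bribery Resistance in Constant Time against an Adversary Who Sees Only the Ledger

Claude

*Autonomous unpublished manuscript*

## Abstract

Many smart contracts are safe only if one of $n$ staked nodes raises an alert in time, and an adversary may pay the nodes to keep quiet. Mouallem, Breidenbach, Eyal and Juels gave three protocols that make such bribery cost $\Theta(n^2)$. They require, respectively, exact network delays, trusted hardware, and linear time.

We show that none of these is necessary in their bounded-delay model, where the adversary observes the ledger but not pending transactions. With stake $\lambda$ per node, operator budget $c$ and delay bound $\Delta$, our *Amnesty* protocol forces expected bribes of $\lambda n(n-1)+cn$ per unit of suppression probability, which is exactly optimal. It ends within $3\Delta$ steps and uses constant storage. When nodes follow it, it sends one transaction if an alert is needed and none otherwise. The bound holds for adaptive, nonnegative bribes and adversarial delays.

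We then let the adversary see pending transactions, and consider protocols without trusted hardware or private setup, run by computationally unrestricted nodes. For fixed $\Delta\ge2$, the best resistance in constant time is now $\Theta(n^{1+1/\Delta})$, and quadratic resistance requires linear time. In linear time we again reach the exact optimum, twice the resistance of the known sequential protocol.

## 1 Introduction

A smart contract cannot see events outside its blockchain. It learns of a wrong price or a faulty computation only when someone sends it an *alert*. Whoever profits from the fault therefore has a reason to buy the silence of all who could report it.

Mouallem, Breidenbach, Eyal and Juels [1] formalized this as the *alerting problem*. Each of $n$ rational nodes stakes $\lambda$ tokens, the operator adds $c$, and a protocol's *bribery resistance* is the price of suppressing an alert. They bounded it by $\lambda n^2+cn$ and reached $\lambda n(n-1)+cn$ with a game of simultaneous moves. Their two implementations of that game need either exact transaction delays or trusted hardware, and both send $\Theta(n)$ transactions per alert. Their third, sequential protocol avoids these costs, but takes linear time and, for $c=0$, has half the resistance. They ask whether other relaxations of their design conditions also lead to optimal protocols.

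In this work, we obtain the advantages of all three with one protocol. We keep their bounded-delay model (§3), in which a transaction is published within $\Delta$ steps and is not observed before then. We allow the adversary to choose the delays, negotiate adaptively, and condition her payments on anything she sees.

The obvious way to raise the price of silence punishes honest nodes (§4). We avoid this by separating the time at which a node *must* alert from the time at which it *may*. Once every deadline has been missed, every node is provably at fault. The contract then offers an amnesty in which the first to alert collects all the stakes. Each of the $n$ nodes must be paid to forgo this prize.

We first show that no protocol exceeds resistance $\lambda n(n-1)+cn$ (§5). We then prove our main result: the *Amnesty* protocol attains this value in $3\Delta$ steps (§6).

Amnesty sends a single transaction if its designated first node cooperates, and up to $n-1$ otherwise. A randomized variant sends at most four in expectation for every fixed set of silent nodes, in logarithmic time. This tradeoff is asymptotically optimal among protocols that send nothing when idle and use no off-chain messages (§7).

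Constant time does depend on pending transactions being hidden. We therefore also study a *rushing* adversary, who sees them (§8). Our upper bounds there concern *plain* protocols, which have no trusted hardware or private setup, and they place no computational limit on nodes. For $\Delta\ge2$, a plain protocol that ends within $T$ steps has resistance at most $2(\lambda n+c)\,n^{1/\Delta}T^{1-1/\Delta}$. For fixed $\Delta$, two protocols match this up to constants, one in constant time and one in linear time. Table 1 compares all the protocols.

| Protocol | Assumption | Latency | Tx, no alert | Tx, alert | Resistance |
|---|---|---|---|---|---|
| Lockstep [1] | exact delays | $\Theta(1)$ | 0 | $\Theta(n)$ | $\lambda n(n-1)$ |
| Trusted-hardware [1] | trusted hardware | $\Theta(1)$ | $\Theta(n)$ | $\Theta(n)$ | $\lambda n(n-1)$ |
| Sequential [1] | – | $\Theta(n)$ | 0 | 1 | $\lambda n(n-1)/2$ |
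| **Amnesty** | pending tx hidden, as in [1] | $3\Delta$ | 0 | 1* | $\lambda n(n-1)$ |
| **Amnesty, random turns** | pending tx hidden, as in [1] | $(\lceil\log_2 n\rceil+1)\Delta$ | 0 | $\le4$ expected | $\lambda n(n-1)$ |
| **Rotating Amnesty** | – (rushing allowed) | $2n\Delta$ | 0 | 1 | $\lambda n(n-1)$ |
| **Voting** | – (rushing allowed) | $2\Delta$ | $n$ | $n$ | $\Theta(\lambda n^{1+1/\Delta})$ |

*Table 1: The protocols for $c=0$ and fixed $\Delta$. (\*) Up to $n-1$ if the first node is silent.*

Our contributions are thus: (1) an exactly optimal constant-time protocol under bounded delay, without trusted hardware, in the model of [1]; (2) a tight tradeoff between latency and transactions for the class of protocols above; and (3) tight bounds for plain protocols against a rushing adversary.

## 2 Related Work

The closest work is [1], from which we take the problem, the model and the use of slashed stake as a reward. Its sequential protocol originates in the Chainlink 2.0 whitepaper [2], which introduced quadratic bribery cost through a reward concentrated on one alerter. The whitepaper also sketches a single-round variant in which a second committee holds secret-shared votes. In the sequential protocol, a node that has missed its slot can no longer alert. Restoring that option is the source of our improvement.

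Rewarding the first informant with the fines of all the other offenders is Spagnolo's optimal leniency rule for cartels [3]. Bounties for the first whistleblower also appear in rollup designs [4], and Fox, Pai and Resnick [5] make censorship expensive by promising a large tip to a lone includer. We claim no novelty for the leniency rule. Our contribution is to time it so that honest nodes are safe under uncertain delays, to prove the result optimal, and to determine what happens when an informant can be seen and overtaken.

Chen, Ke, Deng and Eyal [6] limit redundant reports with random rewards. Bahrani, Neuder and Weinberg [7] procure proofs from a leader and a fallback committee. Neither studies the price of bribing all nodes into silence. In §7, the geometrically growing probabilities follow a standard idea from radio networks [8], and the lower bound averages over scales as in online bidding [9].

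Colluders who lock collateral in a side contract can undermine whistleblowing and slashing [10, 11]. As in [1], we consider only payments from the adversary to the nodes.

## 3 Model

We describe the participants (§3.1) and then the guarantees we seek (§3.2).

### 3.1 Participants and Communication

There are $n\ge2$ nodes, a contract and an adversary. Each node stakes $\lambda>0$ and the operator supplies $c\ge0$. We write

$$P=\lambda n+c,\qquad W=P-\lambda=\lambda(n-1)+c$$

for the *pot* and for the largest net gain of one node. In step 0, all nodes learn whether an alert is needed. If it is, each can produce a *valid alert*, which the contract can verify. Otherwise no valid alert exists.

In each step $t=0,1,\dots$, the blockchain first appends some pending transactions to the public *ledger*. Each party then reads the ledger and the private messages sent to it in step $t-1$, and sends transactions and messages. A transaction sent in step $t$ is appended in one of the steps $t+1,\dots,t+\Delta$. The ledger records its sender, content, position and step of inclusion, but not its step of sending. Only node $i$ can send transactions in its name. As in the games of [1], we ignore transaction fees.

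*Slot $j$* consists of steps $(j-1)\Delta+1,\dots,j\Delta$, and it *opens* in step $(j-1)\Delta$. A transaction sent when a slot opens is thus appended in that slot. The *sending steps* of slot $j$ are $(j-1)\Delta,\dots,j\Delta-1$. The *block schedule* appends everything sent in these steps in step $j\Delta$.

The adversary commits to an *attack*. This is a possibly randomized strategy for exchanging messages with nodes (also before step 0), scheduling transactions, and finally paying each node a bribe $\beta_i\ge0$. Bribes may depend on everything she has observed. Nodes know the attack but not its coins. We consider two kinds of adversary.

- A **blind** adversary observes the ledger and her own messages, as in [1]. At the start of each step $t$ she names an ordered list of pairs $(i,s)$ with $s<t$. For each pair, whatever node $i$ sent in step $s$, possibly nothing, is appended. She must name each pair exactly once, by step $s+\Delta$.
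- A **rushing** adversary also sees each transaction in the step in which it is sent, before she sends that step's messages. She schedules transactions individually.

In both cases, nodes do not see each other's pending transactions.

### 3.2 Alerting Protocols and Bribery Resistance

A protocol with *latency* $T$ consists of a prescribed behavior for each node and a contract. The contract is a deterministic function of the ledger at step $T$. It decides whether to invoke **Alert**, and it pays each node $x_i\ge0$, including any returned stake, with $\sum_i x_i\le P$. If it does not invoke **Alert**, then $x_i=\lambda$ for all $i$. We require two properties, for all schedules and coins.

- **Correctness.** If all nodes follow the protocol, **Alert** is invoked exactly when an alert is needed.
- **Stake Safety.** A node that follows the protocol receives $x_i\ge\lambda$, whatever the others do.

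A node can always *play idle*, that is, act as prescribed when no alert is needed. A protocol is *quiet* if playing idle means sending nothing.

From now on an alert is needed, unless we say otherwise. Let $S$ be the event that **Alert** is not invoked. An attack induces a game among the nodes in which node $i$ maximizes $\mathbb E[x_i+\beta_i]$.

**Definition 1 (Bribery resistance).** A protocol has *resistance* $\sigma$ against a class of adversaries if, for every attack in the class and every Nash equilibrium of the induced game,

$$\mathbb E\Big[\sum_i\beta_i\Big]\ \ge\ \sigma\Pr[S].$$

This is the inequality that [1, Claim 4] proves for the simultaneous game, there for a fixed vector of bribes. It implies that an adversary who values suppression at most $\sigma$ makes no expected profit. An adversary with budget $B$ succeeds with probability at most $B/\sigma$. In particular, if the attack and the equilibrium are deterministic, any budget below $\sigma$ guarantees an alert.

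## 4 Winner-Takes-All Example

Suppose the contract simply gives the pot to the first valid alert. Any node can then turn a silent execution into a gain of $W$, which is the incentive we want. But if all nodes alert promptly, all except one lose their stakes, so Stake Safety fails.

Sharing the pot among all timely alerts restores Stake Safety. Under bounded delay, however, an alert may be published early enough for others to join it and dilute the reward. The constant-time protocols of [1] prevent this by enforcing simultaneity. We instead use the winner-takes-all rule only after it can no longer harm an honest node.

## 5 Maximum Bribery Resistance

We first lower the bound $\lambda n^2+cn$ of [1] to the value that we will attain.

**Claim 1.** *No protocol has resistance greater than $nW=\lambda n(n-1)+cn$, even against blind adversaries.*

*Proof.* The adversary uses the block schedule and pays every node $W$ if $S$ occurs, and nothing otherwise. Let all nodes play idle. By Correctness $S$ occurs, so each node receives $\lambda+W=P$. A deviating node receives $P$ if $S$ still occurs, and $x_i\le P$ otherwise. This is therefore an equilibrium with $\Pr[S]=1$ and total bribe $nW$. ∎

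All our lower bounds on resistance use the following observation.

**Lemma 1.** *Fix an attack and an equilibrium. Suppose node $i$ has a deviation whose contract payout $x_i'$, with the same coins for all parties, always satisfies $x_i'\ge x_i+g_i$ for a random variable $g_i$. Then $\mathbb E[\beta_i]\ge\mathbb E[g_i]$.*

*Proof.* The bribe after deviating is nonnegative, so $\mathbb E[x_i+\beta_i]\ge\mathbb E[x_i']\ge\mathbb E[x_i]+\mathbb E[g_i]$. ∎

## 6 Amnesty Alerting Protocol

We define a family of protocols (§6.1) and show that every member is optimal against blind adversaries (§6.2).

### 6.1 Protocol Description

There are $k$ *duty slots*, followed by the *amnesty slot* $k+1$. Node $i$ has a public *deadline* $d_i\in\{1,\dots,k\}$ and a *turn* $\tau_i\in\{1,\dots,d_i\}$. The contract does not use the turns.

**Nodes.** If an alert is needed, node $i$ sends a valid alert when slot $\tau_i$ opens, unless the ledger already contains one.

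**Contract.** It accepts valid alerts from any node in any of the $k+1$ slots. Suppose the first one is from node $i^*$ and lies in slot $j$. The contract then does the following:

1. It invokes **Alert**.
2. It slashes every node $i$ with $d_i<j$ and pays the proceeds to $i^*$. This includes the stake of $i^*$ itself, if it is overdue.
3. If $j=k+1$, it also pays $c$ to $i^*$.

Later alerts are ignored, and unslashed stakes are returned. A first alert in the amnesty slot thus earns exactly $P$.

The *three-slot protocol* has $k=2$, with $d_1=\tau_1=1$ and $d_i=\tau_i=2$ for $i>1$. The contract only needs to record the pair $(i^*,j)$, from which each payout can be computed on withdrawal.

**Lemma 2.** *Every Amnesty protocol is quiet and satisfies Correctness and Stake Safety. Without bribes, following it is a Nash equilibrium under every scheduling strategy.*

*Proof.* If no alert is needed, prescribed behavior sends nothing, and no valid alert exists. If an alert is needed and node $i$ follows the protocol, a valid alert is on the ledger by the end of slot $\tau_i\le d_i$. So **Alert** is invoked and $i$ is not slashed.

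Now let all nodes except $i$ follow the protocol. None of them is slashed, and the first valid alert precedes slot $k+1$. Hence $x_i\le\lambda$ whatever $i$ does, while following gives $x_i\ge\lambda$. ∎

This equilibrium need not be strict. That suffices in the model of [1], where nodes deviate only for a higher profit.

### 6.2 Equilibrium Analysis

**Theorem 1.** *Against blind adversaries, every Amnesty protocol has the optimal resistance $nW=\lambda n(n-1)+cn$. The three-slot protocol achieves it with latency $3\Delta$. When nodes follow that protocol, they send one transaction if an alert is needed and none otherwise.*

*Proof.* Fix a blind attack, an equilibrium and a node $i$. Consider the following deviation. Node $i$ runs its equilibrium strategy, including all its messages to the adversary and to other nodes. In step $k\Delta$ it sends one *extra* valid alert, without informing that strategy.

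Run the original and the deviating executions with the same coins. Let $t^*$ be the step in which the adversary names the pair $(i,k\Delta)$ in the original execution. This step lies in slot $k+1$.

The extra alert affects nobody's observations until it is appended. By induction on steps, all messages, all other transactions and all scheduling lists agree in the two executions, up to and including the list of step $t^*$. The two ledgers at step $t^*$ therefore differ only by the extra alert.

Consider the first valid alert in the deviating execution. There are two cases.

1. It is the extra alert. Then $x_i'=P\ge x_i$.
2. It precedes the extra alert. Then it is also the first valid alert of the original execution, in the same slot, so $x_i'=x_i$.

If $S$ occurs in the original execution, that ledger has no valid alert through slot $k+1$. We are then in the first case, with $x_i=\lambda$. Thus always

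$$x_i'\ \ge\ x_i+W\cdot\mathbf 1_S .$$

Lemma 1 gives $\mathbb E[\beta_i]\ge W\Pr[S]$. Summing over $i$ gives resistance $nW$, which is optimal by Claim 1.

In the three-slot protocol, the alert of node 1 is on the ledger when slot 2 opens, so no other node sends. ∎

**Note 1 (Early reveals and corrupted nodes).** The early-reveal attack of [1] has nodes prove, one after another, that they have irrevocably chosen silence. Here nothing a node does before the amnesty gives up its right to alert. Moreover, the proof uses only that node $i$ best-responds. If the adversary controls $f$ nodes outright, the others still cost her $(n-f)W\Pr[S]$.

## 7 Transactions under Silent Nodes

If node 1 is silent, the three-slot protocol sends $n-1$ transactions. We now determine how much latency is needed to avoid this.

In this section, protocols are quiet and prescribe no off-chain messages. A node's prescribed behavior depends on the ledger and on its coins, which may be correlated across nodes. A protocol has *load* $w$ if, for every fixed set of nodes that send nothing and every schedule, the remaining nodes send at most $w$ transactions in expectation when they follow the protocol.

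We use the following inequality here and in §8.

**Lemma 3.** *If $0=a_0\le a_1\le\dots\le a_k=N$, then*
$$\sum_{j=1}^k\frac{a_j-a_{j-1}}{a_{j-1}+1}\ \ge\ k\big((N+1)^{1/k}-1\big).$$

*Proof.* The $k$ ratios $(a_j+1)/(a_{j-1}+1)$ have product $N+1$. Apply the inequality of arithmetic and geometric means. ∎

**Theorem 2.** *Consider blind adversaries and protocols of the kind just described.*

*(a) For every $k\ge1$, some protocol has resistance $nW$, latency $(k+1)\Delta$ and load $2n^{1/k}$.*

*(b) A protocol with resistance $\sigma>cn$, load $w\ge1$ and latency $T$ satisfies*
$$\Big\lceil\frac T\Delta\Big\rceil\ \ge\ \frac{\ln\big(1+(\sigma/n-c)/\lambda\big)}{2\ln(w+2)}.$$

For constant $\lambda$ and $c$, quadratic resistance with load $w\ge4$ thus takes $\Theta(1+\log n/\log w)$ slots.

*Proof.* (a) Use Amnesty with $d_i=k$ for all $i$. Put $b=n^{1/k}$ and $\pi_j=b^j/n$. Each node independently draws $U_i$ uniformly from $[0,1]$ and takes $\tau_i=\min\{j\ge1:U_i\le\pi_j\}$. Theorem 1 gives the resistance.

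Suppose $h\ge1$ nodes follow the protocol and the rest are silent. A following node $i$ sends only if no following node has an earlier turn. If $\tau_i\ge2$, then $\pi_{\tau_i-1}=\pi_{\tau_i}/b\ge U_i/b$. So $i$ sends with probability at most

$$\pi_1+\int_0^1(1-u/b)^{h-1}\,du\ \le\ \frac bn+\frac bh .$$

Multiplying by $h\le n$ gives load $2b$.

(b) Call a node *exempt* if, for some value of its coins, its prescribed behavior sends nothing before step $T$ as long as the ledger is empty. Call the other $N$ nodes *obliged*.

We first bound $N$ from below. The adversary uses the block schedule and pays every node $\lambda N+c$ if the ledger at step $T$ is empty. Obliged nodes send nothing, and each exempt node follows the protocol with the coins just described. The ledger stays empty, so $S$ occurs and each node receives $\lambda(N+1)+c$.

A deviation that leaves the ledger empty changes nothing. Any other deviation forfeits the bribe. By Stake Safety, at least $n-N-1$ other nodes keep their stakes, so the deviator receives at most $\lambda(N+1)+c$. We therefore have an equilibrium, and $\sigma\le n(\lambda N+c)$. That is, $N\ge(\sigma/n-c)/\lambda>0$.

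Next, let $k=\lceil T/\Delta\rceil$. Given the coins, let $N_j$ count the obliged nodes that would send during the sending steps of slots $1,\dots,j$ if the ledger stayed empty. Then $N_0=0$ and $N_k=N$.

Silence all exempt nodes, and let each obliged node follow the protocol independently with probability $p$ and be silent otherwise. Under the block schedule, a node first counted in $N_j$ does send if it follows the protocol and the $N_{j-1}$ earlier nodes are silent. Averaging the load bound over silent sets gives $p\,\varphi(p)\le w$, where

$$\varphi(p)=\mathbb E\sum_{j=1}^k(N_j-N_{j-1})(1-p)^{N_{j-1}}\ \le\ N .$$

Integrating over $p$ and applying Lemma 3,

$$k\big((N+1)^{1/k}-1\big)\le\int_0^1\varphi(p)\,dp\le\int_0^1\min\{N,w/p\}\,dp\le1+w\ln N .$$

Put $L=\ln(N+1)\ge\ln2$ and $y=L/k$. The left side equals $L(e^y-1)/y\ge Le^{y/2}$. Hence $e^{y/2}\le w+2$, which gives $k\ge L/(2\ln(w+2))$. ∎

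## 8 Alerting against a Rushing Adversary

A rushing adversary can see an amnesty alert while it is pending and have another node overtake it, so the proof of Theorem 1 does not apply. We give one protocol for linear time (§8.1) and one for constant time (§8.2), and then prove matching upper bounds for plain protocols (§8.3).

### 8.1 Rotating Amnesty

Keep the $k$ duty slots of §6.1, but follow them with $m\le n$ amnesty slots. In slot $k+r$ the contract accepts an alert only from node $r$. If the first accepted alert lies in an amnesty slot, its sender receives $P$. Lemma 2 holds with the same proof.

**Theorem 3.** *Rotating Amnesty has latency $(k+m)\Delta$ and resistance $mW$ against rushing adversaries.*

*Proof.* For $r\le m$, let node $r$ deviate only when slot $k+r$ opens, by sending a valid alert if none has yet been accepted. If one has been accepted, payouts are unchanged. Otherwise node $r$ receives $P$, since its alert lands in a slot where no other node is heard. The second case applies whenever $S$ occurs in the original execution. Thus $x_r'\ge x_r+W\cdot\mathbf 1_S$. Apply Lemma 1 and sum over $r$. ∎

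With $k=m=n$ and $d_i=\tau_i=i$, only the first non-silent node sends. The protocol then has linear latency and load 1, like the sequential protocol of [1], but has the optimal resistance $nW$.

### 8.2 Voting Protocol

This protocol plays the simultaneous game of [1] with explicit, unencrypted votes.

**Nodes.** In step 0, each node sends a valid alert if one is needed, and the transaction OK otherwise.

**Contract.** At step $2\Delta$, it invokes **Alert** if the ledger contains a valid alert or if some node's OK was missing at step $\Delta$. Let $F$ be the set of nodes with a valid alert and no OK on the ledger. If $F\ne\emptyset$, its members split $P$ equally. Otherwise all stakes are returned.

Correctness is immediate. If an alert is needed, a following node is in $F$ and receives at least $P/n\ge\lambda$. If none is needed, $F$ is empty. So Stake Safety holds.

**Theorem 4.** *The Voting protocol has latency $2\Delta$, and against rushing adversaries it has resistance*
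$$P\Delta\big((n+1)^{1/\Delta}-1\big)-\lambda n .$$

*Proof.* Fix an attack and an equilibrium. Let $t_i$ be the first step in which node $i$ sends OK. Consider the deviation in which, if $t_i\le\Delta-1$, node $i$ sends a valid alert in that step instead and sends nothing afterwards. If there is no such step, the execution is unchanged.

Suppose $t_i\le\Delta-1$. The original OK is appended by step $2\Delta$, so $x_i\le\lambda$. After the deviation $i\in F$, so $x_i'\ge P/n\ge\lambda$. Hence $x_i'\ge x_i$ always.

Now suppose $S$ occurs in the original execution. Then $t_j\le\Delta-1$ for every $j$. Other nodes cannot react to the deviation before step $t_i+1$. So every $j\ne i$ with $t_j\le t_i$ still sends OK and is excluded from $F$. Therefore

$$x_i'\ \ge\ \frac{P}{1+|\{j:t_j>t_i\}|}.$$

Put $a_r=|\{j:t_j\ge\Delta-r\}|$, so that $a_0=0$ and $a_\Delta=n$. Exactly $a_r-a_{r-1}$ nodes have $t_i=\Delta-r$, and each has $x_i'\ge P/(1+a_{r-1})$. By Lemma 3, on $S$,

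$$\sum_i(x_i'-x_i)\ \ge\ P\Delta\big((n+1)^{1/\Delta}-1\big)-\lambda n .$$

Apply Lemma 1 with $g_i=(x_i'-x_i)\mathbf 1_S$ and sum over $i$. ∎

### 8.3 Maximum Resistance of Plain Protocols

**Definition 2 (Plain protocol).** A protocol is *plain* if each node's possible transactions form a fixed, publicly known finite set, and in each step the node may send any of those it has not yet sent.

All our protocols are plain. The definition excludes transactions that depend on secrets held by trusted hardware or issued by a dealer. The next theorem uses the existence of equilibria in finite games [12], so it treats nodes as computationally unrestricted.

**Theorem 5.** *Let $\Delta\ge2$, and let a plain protocol with latency $T\ge\Delta$ have resistance $\sigma$ against rushing adversaries.*

*(a) If the protocol is quiet, then $\sigma\le\big(\lceil T/(\Delta-1)\rceil-1\big)W$.*

*(b) In general, $\sigma\le2P\,n^{1/\Delta}\,T^{1-1/\Delta}$.*

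Both proofs use the same device. When the adversary sees a deviation, she tells all nodes that the attack is *called off* and pays nothing. She delays the deviating transactions until the other nodes can respond. The nodes then play an equilibrium of a game without bribes, whose payoffs sum to at most $P$.

With a small probability $\varepsilon$ she also calls off the attack without cause, at a random *decoy* time. Call-offs therefore occur on the equilibrium path, where the nodes' responses must be optimal. Transactions appended in the same step are sorted by sender and content, and nodes ignore messages from other nodes.

*Proof of (a).* Let $K=\lceil T/(\Delta-1)\rceil-1$ and $s_r=r(\Delta-1)$. The *windows* $I_r=\{s_{r-1},\dots,s_r-1\}$, for $1\le r\le K$, cover the steps $0,\dots,T-\Delta$.

*The continuation games.* Let $\Gamma_r$ be the game without bribes or messages in which nothing is sent before step $s_r$, and every transaction is appended one step after it is sent. It is finite. Fix an equilibrium, with payoffs $v_{i,r}\ge0$ satisfying $\sum_i v_{i,r}\le P$. Put $V_i=\max\{\lambda,v_{i,1},\dots,v_{i,K}\}$.

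*The attack.* With probability $\varepsilon$, the adversary secretly picks a uniformly random decoy window. She calls off the attack in step $s_r-1$, for the first $r$ such that $I_r$ is the decoy or some transaction was sent in $I_r$.

Until a call-off she delays every transaction by $\Delta$. After it, she appends all pending transactions in step $s_r+1$ and continues as in $\Gamma_r$. This is allowed because $s_{r-1}+\Delta=s_r+1$. If she never calls off, she pays $\beta_i=V_i/(1-\varepsilon)-\lambda$.

The nodes send nothing until a call-off, and then play the equilibrium of $\Gamma_r$.

*This is an equilibrium.* Consider a pure deviation by node $i$. The node observes only an empty ledger during the windows until a call-off, so the window $I_r$ in which it first plans to send is fixed in advance. An earlier decoy places it in one of the games $\Gamma_{r'}$, where it cannot gain.

Otherwise, the ledger evolves as if $i$ had sent its early transactions in step $s_r$. That is a strategy in $\Gamma_r$ and yields at most $v_{i,r}$. Conforming instead yields at least $(1-\varepsilon)(\lambda+\beta_i)=V_i\ge v_{i,r}$.

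If $i$ plans to send in no window, it again cannot gain after a decoy. Without a decoy, its transactions are appended no earlier than step $s_K+\Delta>T$ and have no effect.

*The cost.* For each $r$ we have $\sum_i\max\{v_{i,r}-\lambda,0\}\le P-\lambda=W$. The expected total bribe is therefore

$$\sum_i\big(V_i-(1-\varepsilon)\lambda\big)\le KW+\varepsilon\lambda n .$$

Since $\Pr[S]\ge1-\varepsilon$, letting $\varepsilon\to0$ gives $\sigma\le KW$. ∎

In a protocol that is not quiet, a node that has sent its idle transactions may be unable to compete for the pot. The adversary therefore staggers these transactions, so that some unknown nodes remain uncommitted until the last sending step. This extends the early-reveal attack of [1].

*Proof of (b).* For $T\ge n$ the bound follows from Claim 1. So assume $T<n$ and put $p=(T/n)^{1/\Delta}\in(0,1)$.

*The script.* Fix the nodes' coins and let all of them play idle under the block schedule. Call the result the *idle ledger*. By Correctness it does not invoke **Alert**. Let $A_{i,j}$ be the set of transactions that node $i$ sends in the sending steps of slot $j$.

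Before step 0, the adversary privately gives each node an independent *rank* $\rho_i\in\{0,\dots,\Delta-1\}$ with $\Pr[\rho_i\ge r]=p^r$. The *script* tells node $i$ to send $A_{i,j}$ in step $(j-1)\Delta+\rho_i$, for each $j$, and nothing else. Under the block schedule this produces the idle ledger, whatever the ranks are.

*The continuation games.* For $0\le t<T$, write $t=(j-1)\Delta+r$ with $0\le r<\Delta$. Let $q_t=\Pr[\rho_i>r]$. This is $p^{r+1}$ if $r\le\Delta-2$, and $0$ if $r=\Delta-1$.

The game $\Gamma_t$ has no bribes or messages, and starts in step $t+1$ with the idle ledger of that step. Each node is independently *free* with probability $q_t$ and *bound* otherwise, and knows only its own type. A free node has sent nothing in the sending steps of slot $j$. A bound node has sent exactly $A_{i,j}$, which is pending if $r\le\Delta-2$ and on the ledger if $r=\Delta-1$. From step $t+2$ on, each step appends all pending transactions.

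This is a finite Bayesian game. Fix an equilibrium, and let $f_{i,t}$ and $g_{i,t}$ be the expected payoffs of node $i$ when free and when bound. Set $f_{i,t}=0$ if $q_t=0$. Then

$$\sum_i\big(q_tf_{i,t}+(1-q_t)g_{i,t}\big)\le P. \tag{1}$$

Define

$$u_{i,t}=\begin{cases}f_{i,t}&\text{if }\rho_i\ge r,\\ g_{i,t}&\text{if }\rho_i<r,\end{cases}\qquad V_i=P\cdot\mathbf 1[\rho_i=\Delta-1]+\sum_{t<T}u_{i,t}.$$

*The attack.* With probability $\varepsilon$, the adversary secretly picks a uniformly random decoy step $t<T$. She uses the block schedule and calls off the attack in the first step $t<T$ that is the decoy or in which a node departs from the script.

In step $t+1$ she appends the scripted transactions sent for the current slot if $r=\Delta-1$, and nothing else. Afterwards she schedules as in $\Gamma_t$. All delays are legal: if $r\le\Delta-2$ then $t+2\le j\Delta$, and an unscripted transaction sent in step $t$ waits $2\le\Delta$ steps. If she never calls off, she pays $\beta_i=V_i/(1-\varepsilon)$.

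The nodes follow the script until a call-off. They then play the equilibrium of $\Gamma_t$, as free if $\rho_i>r$ and as bound otherwise. On a ledger that cannot arise in $\Gamma_t$, they send nothing.

*This is an equilibrium.* Fix node $i$, its rank and a pure deviation. Before a call-off, $i$ sees only the idle ledger and learns nothing about the other ranks. So its first planned departure from the script, if any, is at a fixed step $t$.

A decoy before any departure places $i$ in the corresponding continuation game, with the correct distribution of types, and there it cannot gain. Otherwise the attack is called off in step $t$, and each other node is independently free with probability $q_t$. There are three cases.

1. **$\rho_i\ge r$ and $r\le\Delta-2$.** Node $i$ sent nothing for slot $j$ before step $t$. Its transactions of steps $t$ and $t+1$ are appended together. It is thus playing a strategy of the free type in $\Gamma_t$, and receives at most $f_{i,t}=u_{i,t}$ in expectation.
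2. **$\rho_i<r$.** Node $i$ has already sent $A_{i,j}$. By the same reasoning it is playing a strategy of the bound type, and receives at most $g_{i,t}=u_{i,t}$ in expectation.
3. **$\rho_i=r=\Delta-1$.** It receives at most $P$.

In each case the deviation yields at most $V_i$. Conforming yields at least $(1-\varepsilon)\beta_i=V_i$.

*The cost.* If $r\le\Delta-2$, then $p^r=q_t/p$ and $1-p^r\le1-q_t$, so (1) gives

$$\mathbb E\sum_iu_{i,t}=\sum_i\big(p^rf_{i,t}+(1-p^r)g_{i,t}\big)\le P/p .$$

If $r=\Delta-1$, then (1) gives $\mathbb E\sum_iu_{i,t}\le\sum_ig_{i,t}\le P\le P/p$. The expected total bribe is therefore

$$\mathbb E\sum_iV_i\ \le\ nPp^{\Delta-1}+\frac{TP}{p}\ =\ 2P\,n^{1/\Delta}\,T^{1-1/\Delta}.$$

Since $\Pr[S]\ge1-\varepsilon$, letting $\varepsilon\to0$ completes the proof. ∎

**Corollary 1.** *Fix $\lambda$, $c$ and $\Delta\ge2$, and consider plain protocols against rushing adversaries.*

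1. *For every fixed latency $T\ge2\Delta$, the best resistance is $\Theta(n^{1+1/\Delta})$.*
2. *Resistance $\Omega(n^2)$ requires latency $\Omega(n)$, and latency $(n+1)\Delta$ suffices for the optimum $nW$.*
3. *Among quiet protocols with latency $T\ge2\Delta$, the best resistance is $\Theta(n\min\{n,T/\Delta\})$.*

*Proof.* The upper bounds on resistance are Claim 1 and Theorem 5. Theorem 4 gives the lower bound in the first item. Theorem 3 with $k=1$ and $m=\min\{n,\lfloor T/\Delta\rfloor-1\}$ gives the constructions for the other two. ∎

## 9 Conclusion

When pending transactions are hidden, optimal bribery resistance needs neither exact delays, trusted hardware nor linear time. A leader's slot, a fallback slot and an amnesty slot achieve exactly $\lambda n(n-1)+cn$. When the adversary sees pending transactions and $\Delta\ge2$ is fixed, plain protocols achieve only $\Theta(n^{1+1/\Delta})$ in constant time and need linear time for quadratic resistance.

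Our guarantees concern unilateral deviations by risk-neutral nodes, without fees or collateral pledged to the adversary. It remains open whether computational assumptions alone can give quadratic resistance in constant time against a rushing adversary.
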